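\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\let\labelindent\relax
\usepackage{enumitem,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bp}{\bm{\varphi}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\yh}{\hat{\mathbf{y}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Block Coordinate Descent for Additive Real-pole Models:\\ Global Guarantees under Sign Constraints}
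\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block coordinate descent fits an additive continuous-time model one submodel at a time. Its consistency theory is generic and does not exclude convergence to a wrong model. This paper gives global guarantees for sums of any number of first-order submodels whose time constants lie in known disjoint bands, with a known common gain sign wherever submodels share a band. One band with positive gains gives the relaxation systems. For every nontrivial zero-order-hold input and arbitrary output data, each local minimum of the output error cost is within the sharp factor $(1+\kappa)^2/(4\kappa)$ of the global minimum, where $\kappa$ is at most the ratio of the extreme admissible time constants. Noise-free data from the model set therefore produce no false local minima. With a merging step and an acceptance tolerance, block coordinate descent approaches this bound from every initial point. For relaxation models it needs polynomially many sweeps, regardless of the input and the pole separation. For systems in the model set we also prove a finite-sample error bound under sub-Gaussian noise. If the system is nondegenerate and the input is persistently exciting, the method finds the global least-squares estimate for all large sample sizes.
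\end{abstract}

\section{Introduction}
Many physical systems are described as sums of low-order transfer functions. Such a sum can be estimated by fitting one term at a time to what the other terms leave unexplained. This block coordinate descent approach is used for multi-input single-output (MISO) models in \cite{garnier} and for additive single-input single-output (SISO) models in \cite{parsimonious}. The cost is not convex, so the user needs to know whether the iteration finds the right model.

Gonz\'alez \emph{et al.} \cite{source} show that the asymptotic bias of a converging point lies in the kernel of a certain matrix, and that this matrix is generically non-singular. The matrix, however, depends on the converging point. A false converging point makes it singular, and genericity does not show that the algorithm avoids such points. Example~\ref{ex:false} below finds false fixed points for every sum of two distinct first-order lags with positive gains.

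Ruling out false minima of the output error cost is a classical problem. They are absent asymptotically for first-order denominators, and for white inputs under conditions on the model orders, but they can occur for other inputs \cite{sod75,sodstoica}, \cite[Sec.~10.5]{ljung}. For general orders and inputs, the standard sufficient condition is that the ratio $A^*/A$ of the true and model denominators be positive real \cite{goodwin,eckhard}. Hardt, Ma and Recht \cite{hardt} use this condition to prove polynomial convergence of gradient descent with white inputs. A recent unimodality theorem covers the estimation of a Kalman gain with known dynamics \cite{simpson}. Other methods avoid the question, either by constructing a consistent initial estimate \cite{galrinho,mu} or by solving a convex problem in which the number of terms is free \cite{shah,grabovsky}.

We study additive models with real poles and constraints on the signs of the gains. The main case is that of relaxation systems \cite{willems}, that is, sums of first-order lags with positive gains, which describe RC circuits, thermal networks and viscoelastic materials. With $K$ lags, the phase of $A^*/A$ can come close to $K\pi/2$, so the positive real condition does not apply. The contributions are as follows.
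\begin{enumerate}[label=C\arabic*]
\item For arbitrary output data, every local minimum has at most $(1+\kappa)^2/(4\kappa)$ times the optimal cost, where $\kappa$ measures the range of admissible time constants. The factor is sharp, and it does not depend on the order, the input or the sample size (Theorem~\ref{thm:landscape}).
\item Block coordinate descent with a merging step reaches this bound, to any accuracy, from every initial point. For relaxation models the number of sweeps is polynomial, with no condition on the input spectrum or the pole separation (Theorem~\ref{thm:poly}).
\item For a system in the model set and sub-Gaussian noise, all local minima and all limit points of the method have mean square output error of order $K/N$ (Theorem~\ref{thm:finite}). Under persistent excitation and nondegeneracy, they all equal the least-squares estimate for large $N$. The method is then consistent, and efficient in white Gaussian noise, from every initial point (Theorem~\ref{thm:asymptotic}).
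\end{enumerate}
Complex poles are not covered, and the bands and signs must be known.

The proofs build on the positive real argument of \cite{goodwin,eckhard,hardt}, in which the model error multiplied by $A^*/A$ is a direction along which the model can move. The new step is to use a multiplier whose poles may also lie at \emph{zeros of the model error}. The sign constraints produce enough such zeros for the poles and zeros of the multiplier to interlace, however poor the model is.

Section~\ref{sec:setup} describes the models and Section~\ref{sec:bcd} the algorithm. Section~\ref{sec:analysis} contains the analysis, Section~\ref{sec:examples} gives two examples that show its limits, and Section~\ref{sec:conclusions} concludes.

\textit{Notation}: Bold symbols are vectors and matrices, and $p$ is the differentiation operator. On $\mathbb{R}^N$ we use $\ip{\bx}{\bz}=\bx^\top\bz/N$, its norm $\|\cdot\|$, and the induced matrix norm. A rational function $H$ evaluated at a matrix $\bS$ is written $H(\bS)$.

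\section{Additive real-pole model setup}
\label{sec:setup}
The model is the sum of the submodels
\begin{equation}
G_i(p,\bm\theta_i)=\frac{b_i}{a_ip+1},\qquad i=1,\dots,K,
\end{equation}
with $\bm\theta_i=[a_i,b_i]^\top\in\Omega_i$. The joint parameter vector is $\bb\in\Omega=\prod_i\Omega_i$. The next two assumptions hold throughout.

\begin{assumption}[Bands and signs]
\label{as:bands}
The submodels form $M$ groups of sizes $K_1,\dots,K_M$. In group $m$ we have $\Omega_i=J_m\times\Gamma_m$. The bands $J_m\subset(0,\infty)$ are disjoint compact intervals of positive length, and $\Gamma_m$ is $[0,\infty)$ or $(-\infty,0]$. If $K_m=1$, then $\Gamma_m=\mathbb{R}$ is also allowed.
\end{assumption}

\begin{assumption}[Nontrivial input]
\label{as:input}
The input is constant between the sampling instants $t_k=kh$, $k=1,\dots,N$, and $u(t_k)\neq0$ for some $k\le N-K$.
\end{assumption}

The \emph{relaxation models} are given by $M=1$ and $\Gamma_1=[0,\infty)$. They require only a range for the time constants. At the other extreme, $M=K$ requires a separate band for each pole and no signs. Every stable, strictly proper system with simple real poles belongs to a model set of this kind.

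Let $\mathbf u,\by\in\mathbb{R}^N$ contain the input and output samples, and let $\yh(\bb)$ be the sampled output of the model started from rest at $t_1$. The cost is
\begin{equation}
V(\bb)=\|\be\|^2,\qquad \be=\by-\yh(\bb).
\end{equation}
Nothing is assumed about $\by$ until Section~\ref{sub:finite}. With $a_-$ and $a_+$ the smallest and largest admissible time constants, put
\begin{equation}
\kappa=\frac{\tanh\frac{h}{2a_-}}{\tanh\frac{h}{2a_+}},\qquad \gamma=\sqrt\kappa,\qquad C=\frac{\gamma+\gamma^{-1}}{2}.
\end{equation}
Then $1<\kappa\le a_+/a_-$ and $C^2=(1+\kappa)^2/(4\kappa)$.

It is convenient to change variables. Let $\bZ$ be the $N\times N$ one-step delay matrix, let $\chi=(\tanh\frac{h}{2a_-}\tanh\frac{h}{2a_+})^{-1/2}$, and define
\begin{align*}
\bS&=\chi(\bI-\bZ)(\bI+\bZ)^{-1},& \bw&=2\bZ(\bI+\bZ)^{-1}\mathbf u,\\
\alpha_i&=\chi\tanh\tfrac{h}{2a_i},& c_i&=b_i\alpha_i .
\end{align*}
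We call $\alpha_i$ the \emph{rate} and $c_i$ the \emph{gain} of submodel $i$. The bands become disjoint intervals $I_m\subset[\gamma^{-1},\gamma]$ of rates. With $\lambda_i=e^{-h/a_i}$, the sampled output of submodel $i$ is
\[
b_i(1-\lambda_i)\bZ(\bI-\lambda_i\bZ)^{-1}\mathbf u=c_i\bp(\alpha_i),
\]
where $\bp(\alpha)=(\bS+\alpha\bI)^{-1}\bw$. Hence, exactly,
\begin{equation}
\yh(\bb)=G_{\bb}(\bS)\bw,\qquad G_{\bb}(s)=\sum_{i=1}^K\frac{c_i}{s+\alpha_i}.
\end{equation}

For $\bx=(\bI+\bZ)\bz$ we have $\ip{\bS\bx}{\bx}=\chi(\|\bz\|^2-\|\bZ\bz\|^2)\ge0$. Thus, for $\alpha>0$, $\|(\bS+\alpha\bI)^{-1}\|\le1/\alpha$ and $\|(\bS-\alpha\bI)(\bS+\alpha\bI)^{-1}\|\le1$. A real proper first-order function $T$ with pole $-\alpha$ is affine in $(s-\alpha)/(s+\alpha)$, which gives
\begin{equation}
\label{eq:mobius}
\Big\|T(\bS)-\frac{T(0)+T(\infty)}2\bI\Big\|\le\frac{|T(0)-T(\infty)|}{2}.
\end{equation}
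Taking $T=(s+\alpha')/(s+\alpha)$ shows that $\ip{\bp(\alpha)}{\bp(\alpha')}>0$. With $\alpha'=1$ we also obtain, for $\alpha\in[\gamma^{-1},\gamma]$ and $r\ge0$,
\begin{equation}
\label{eq:phi}
\begin{split}
\ip{\bp(\alpha)}{\bp(1)}&\ge\gamma^{-1}\|\bp(1)\|^2,\\
\|\bp^{(r)}(\alpha)\|&\le r!\,\gamma^{r+1}\|\bp(1)\|.
\end{split}
\end{equation}

Suppose $H\ne0$ is strictly proper with at most $K$ poles, all negative. Then $H(\bS)$ is $\bZ^r$ times an invertible lower triangular matrix, where $r<K$ is the order of vanishing of $H$ at $\chi$. So $H(\bS)\bw\neq\mathbf0$ by Assumption~\ref{as:input}. Gains at a common rate cannot cancel, and therefore there is a largest $\mu\in(0,1]$ such that
\begin{equation}
\label{eq:mu}
\|\yh(\bb)\|\ge\mu\|\bp(1)\|\textstyle\sum_i|c_i|\quad\text{for all }\bb\in\Omega .
\end{equation}
In particular, $V$ has compact sublevel sets.

Let $g$ be the smallest of $1$, the lengths of the $I_m$ and the gaps between them, and put
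\begin{equation}
\Lambda=2K\gamma/(g\mu).
\end{equation}
For relaxation models, \eqref{eq:phi} gives $\mu\ge1/\gamma$ for every input. If also $\kappa\ge3$, then $g=1$ and $\Lambda\le2K\kappa$.

\section{Block coordinate descent with merging}
\label{sec:bcd}
The algorithm uses two kinds of move.
\begin{itemize}
\item A \emph{refit} of submodel $i$ minimizes $V$ over $\bm\theta_i\in\Omega_i$. The best gain for a given rate is explicit, so this is a global search over one interval.
\item A \emph{merge} in a band with $K_m\ge2$ takes two of its submodels $i,j$ with the closest rates, replaces $(c_i,c_j)$ by $(c_i+c_j,0)$, and then refits submodel $j$.
\end{itemize}
Plain block coordinate descent \cite[Alg.~1]{source} cycles through the refits. If it converges, its limit is a \emph{blockwise minimizer}, meaning a point that no refit improves. Algorithm~\ref{alg} adds merges, which resemble moves used for mixture models \cite{ueda}. It also adds a tolerance, which prevents cycling of the kind found in \cite{powell}.

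\begin{algorithm}
\caption{Block coordinate descent with merging}
\label{alg}
\begin{algorithmic}[1]
\State Take any $\bb^0\in\Omega$ and a tolerance $\eta>0$
\Repeat \Comment{one sweep}
\For{each refit, and then each merge}
\State Apply it if it lowers $V$ by more than $\eta$
\EndFor
\Until{no move was applied in the sweep}
\end{algorithmic}
\end{algorithm}

We call $\bb\in\Omega$ a \emph{terminal point} if it is one of the following:
\begin{enumerate}[label=(T\arabic*)]
\item a local minimizer of $V$ on $\Omega$;
\item a limit of outputs of Algorithm~\ref{alg} with tolerances $\eta\to0$;
\item a blockwise minimizer with pairwise distinct rates.
\end{enumerate}
Every point of type (T2) is a blockwise minimizer, by continuity. If $M=K$, there are no merges and every blockwise minimizer is of type (T3).

\section{Convergence and statistical analysis}
\label{sec:analysis}
We first construct the multipliers. We then bound the cost of terminal points and the number of sweeps, and finally turn to finite-sample accuracy and consistency.

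\subsection{Interlacing multipliers}
\label{sub:mult}
Let $\mathcal F$ be the set of functions
\[
F(s)=\prod_{j=1}^n\frac{(s+\pi_j)(1+\rho_j)}{(s+\rho_j)(1+\pi_j)},\qquad 0\le n\le K,
\]
with all $\pi_j,\rho_j\in[\gamma^{-1},\gamma]$ and
\begin{equation}
\label{eq:interlace}
\max(\pi_j,\rho_j)\le\min(\pi_{j+1},\rho_{j+1}),\qquad j<n.
\end{equation}
This is the classical condition for two polynomials to have a common interlacer \cite{fell}. The set $\{F(\bS):F\in\mathcal F\}$ is compact.

\begin{lemma}
\label{lem:mult}
Let $F\in\mathcal F$.

(i) For $\bT=F(\bS)$ or $\bT=F(\bS)^\top$, we have $\|\bT\|\le\gamma$ and
\begin{equation}
\label{eq:disk}
\|\bT\bx\|^2+\|\bx\|^2\le2C\ip{\bT\bx}{\bx}\quad\text{for all }\bx .
\end{equation}

(ii) If $s\in\mathbb C$, $|s|\le2\gamma$, and $s$ is at distance at least $\ell\in(0,1]$ from all $-\pi_j$ and $-\rho_j$, then $|F(s)|\le4\gamma^3/\ell^2$.
\end{lemma}
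\begin{proof}
The case $n=0$ is trivial. Let $d_0=\min(\pi_1,\rho_1)$ and $d_j=\max(\pi_j,\rho_j)$. After perturbing all these points within $[\gamma^{-1},\gamma]$ and passing to the limit at the end, we may assume that $\pi_j,\rho_j\in(d_{j-1},d_j)$. Let $P$, $Q$ and $W$ be the monic polynomials with roots $-\pi_j$, $-\rho_j$ and $-d_j$. By interlacing, $P/W$ and $Q/W$ are convex combinations of the functions $1/(s+d_j)$. Normalizing them at $s=1$ gives $F=X/Y$, where $X$ and $Y$ are convex combinations of $\psi_j=(1+d_j)/(s+d_j)$.

(i) Let $\mathcal D$ be the set of matrices satisfying \eqref{eq:disk}. The condition is equivalent to $\|\bT-C\bI\|\le\sqrt{C^2-1}$, and $C\pm\sqrt{C^2-1}=\gamma^{\pm1}$. So $\mathcal D$ is convex, closed under transposition, and bounded in norm by $\gamma$. It is also closed under inversion, because \eqref{eq:disk} forces $\bT$ to be injective and is symmetric in $\bx$ and $\bT\bx$.

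The values of $\psi_j/\psi_k$ at $\infty$ and $0$ are $(1+d_j)/(1+d_k)$ and $(1+d_j^{-1})/(1+d_k^{-1})$. Both lie in $[\gamma^{-1},\gamma]$, so $(\psi_j/\psi_k)(\bS)\in\mathcal D$ by \eqref{eq:mobius}. Using convexity and inversion alternately, we find that $X/\psi_k$, $\psi_k/X$, $Y/X$ and $X/Y$, evaluated at $\bS$, all belong to $\mathcal D$.

(ii) We have $|P/W|\le1/\ell$ at $s$, and $Q(1)/P(1)\le\gamma$. Since $Q/W$ is decreasing between its poles,
\[
\frac{W(s)}{Q(s)}=s+\bar d-\sum_j\frac{\omega_j}{s+\rho_j},\qquad\omega_j>0 .
\]
Expansion at infinity shows that $\bar d$ and $\sum_j\omega_j$ are the mean and variance of the $d_j$ under the weights of $Q/W$. They are at most $\gamma$ and $\gamma^2$. Hence $|W/Q|\le4\gamma^2/\ell$ at $s$, and multiplying the three bounds proves (ii).
\end{proof}

We now attach a multiplier to a model $\bb\in\Omega$ and a competitor $\bb^\circ\in\Omega$. Write
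\begin{gather*}
E=G_{\bb^\circ}-G_{\bb},\qquad \bx=E(\bS)\bw=\yh(\bb^\circ)-\yh(\bb),\\
f(\alpha)=\ip{\be}{\bp(\alpha)},
\end{gather*}
where $\be$ is the residual of $\bb$. The \emph{nodes} of $\bb$ are the distinct values among its rates with nonzero gain. The competitor is in \emph{general position} if its gains are nonzero and its rates are distinct, interior to their bands, and different from the rates of $\bb$. Such competitors are dense in $\Omega$.

Take such a competitor and a band $I_m$, put $n=K_m$, and let $\pi_1<\dots<\pi_n$ be its rates in this band, with gains $c_1^\circ,\dots,c_n^\circ$.

\begin{lemma}
\label{lem:nodes}
For each $j=1,\dots,n-1$ there is $r_j\in(\pi_j,\pi_{j+1})$ that is a node or satisfies $E(-r_j)=0$. Choose any $r_0\in I_m$, and set
\[
\Psi_m(s)=\frac{\prod_{j=1}^n(s+\pi_j)}{\prod_{j=1}^{n-1}(s+r_j)},\qquad F_m(s)=\frac{\Psi_m(s)}{s+r_0}.
\]
Then $F_m(-\alpha)>0$ for all real $\alpha\notin I_m$. The product $F$ of the functions $F_m/F_m(1)$ over any set of bands belongs to $\mathcal F$. For a band in this set, the residue of $F$ at $-r_0$ is positive if $r_0<\pi_1$ and negative if $r_0>\pi_n$.
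\end{lemma}
\begin{proof}
Near $\pi_j$, the function $E(-\alpha)$ behaves as $c_j^\circ/(\pi_j-\alpha)$. Since $c_j^\circ$ and $c_{j+1}^\circ$ have the same sign, it tends to opposite infinities at the two ends of $(\pi_j,\pi_{j+1})$. It therefore has a pole or a zero there, and a pole must be a node.

Let $\rho_1\le\dots\le\rho_n$ be the points $r_0,\dots,r_{n-1}$ in increasing order. Then $\rho_j\le r_j\le\rho_{j+1}$ for $1\le j<n$, so \eqref{eq:interlace} holds within the band. It holds between bands because they are disjoint. The sign statements follow by counting negative factors.
\end{proof}

The function $D=EF$ is strictly proper, and $F(\bS)\bx=D(\bS)\bw$. In each band used in $F$, the poles $-\pi_j$ of $E$ cancel. So do the poles $-r_j$, $j\ge1$, that are not at nodes.

Let $\alpha$ be a node with total gain $c$. Suppose $F$ has at most a simple pole at $-\alpha$, with residue $\dot\alpha$, possibly zero. The principal part of $D$ there is
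\begin{equation}
\label{eq:tangent}
\frac{\dot c}{s+\alpha}-\frac{c\,\dot\alpha}{(s+\alpha)^2}
\end{equation}
for some real $\dot c$. This is the derivative of $c/(s+\alpha)$ in the direction $(\dot c,\dot\alpha)$. By Lemma~\ref{lem:nodes}, a node outside $[\pi_1,\pi_n]$ either stays fixed or moves towards that interval.

\subsection{The cost of terminal points}
The next two lemmas bound $\ip{\be}{F(\bS)\bx}$, first at local minimizers and then at outputs of the algorithm.

\begin{lemma}
\label{lem:local}
If $\bb$ is a local minimizer of $V$ on $\Omega$, then for every $\bb^\circ\in\Omega$ there is $F\in\mathcal F$ with $\ip{\be}{F(\bS)\bx}\le0$.
\end{lemma}
\begin{proof}
By density and compactness we may take $\bb^\circ$ in general position. Use all bands in Lemma~\ref{lem:nodes}, and let $D_m$ be the sum of the principal parts of $D$ in $-I_m$. We choose $r_0$ in each band so that $\ip{\be}{D_m(\bS)\bw}\le0$. These choices can be made separately, since the factors from other bands are analytic and positive on $-I_m$. By changing the signs of $\by$ and of all gains, we may suppose that $c_j^\circ>0$ in the band under study.

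\emph{Case 1: some node in $I_m$ is not among $r_1,\dots,r_{n-1}$.} Take it as $r_0$. Then $D_m$ is a sum of terms \eqref{eq:tangent}. It is the derivative of $G_{\bb}$ along a direction in which submodels at a common node move together. This direction is feasible, because only nonzero gains change and no node moves outwards from an endpoint of $I_m$. The derivative of $V$ along it is $-2\ip{\be}{D_m(\bS)\bw}$, which must be nonnegative.

\emph{Case 2: every node in $I_m$ is among $r_1,\dots,r_{n-1}$.} These nodes are interior, so $f=f'=0$ at each of them. Terms of $D_m$ of order one or two at nodes thus contribute nothing. The function $H=E\Psi_m$ has a pole of order exactly two at each node, and no other pole in $-I_m$.

If $H(-\alpha)=0$ for some $\alpha\in I_m$, take $r_0=\alpha$. The contribution of the band is then zero. Otherwise $H$ does not change sign on $-I_m$, and it is positive because
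\[
H(-\pi_1)=c_1^\circ\,\frac{\prod_{j=2}^n(\pi_j-\pi_1)}{\prod_{j=1}^{n-1}(r_j-\pi_1)}>0 .
\]
The band has fewer than $n$ nodes, so one of the following two situations occurs.

Suppose that some gain $c_i$ in the band is zero. Moving $\alpha_i$ slightly, to a point $r_0\in I_m$ that is not a node, gives another local minimizer with the same residual. Increasing $c_i$ then shows that $f(r_0)\le0$. Since $H(-r_0)>0$, the contribution of the band is a positive multiple of $f(r_0)$.

Suppose instead that two submodels with gains $c_i,c_j>0$ share a node $\alpha$. Move their rates to $\alpha+\tau/c_i$ and $\alpha-\tau/c_j$. This changes $V$ by
\[
-\tau^2(c_i^{-1}+c_j^{-1})f''(\alpha)+O(|\tau|^3),
\]
so $f''(\alpha)\le0$. Take $r_0=\alpha$. The coefficient of $(s+\alpha)^{-3}$ in $D_m$ is then positive, and the contribution of the band is a positive multiple of $f''(\alpha)$.
\end{proof}

\begin{lemma}
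\label{lem:approx}
There is an absolute constant $\nu\ge1$ with the following property. Let $\bb,\bb^\circ\in\Omega$ and $0<\delta\le1$, and let $R>0$ bound $\|\by\|$, $\|\yh(\bb)\|$ and $\|\yh(\bb^\circ)\|$. Suppose that no refit lowers $V(\bb)$ by more than $\delta^5R^2$. Suppose the same of the merge in each band that has two rates less than $\delta$ apart. Then some $F\in\mathcal F$ satisfies
\[
\ip{\be}{F(\bS)\bx}\le\Lambda^\nu\sqrt\delta\,R^2 .
\]
\end{lemma}
\begin{proof}
Write $A\lesssim B$ if $A$ is at most $B$ times an absolute power of $\Lambda$. Since $\Lambda\ge2$, this absorbs absolute constants. Rescale $\by$, $\bw$ and the gains so that $R=\|\bp(1)\|=1$. Then $\|\be\|,\|\bx\|\le2$. By \eqref{eq:phi} and \eqref{eq:mu}, the absolute gains of both models and the norms of $\bp,\bp',\bp''$ are $\lesssim1$.

If $\delta>g/4$, then $F=1$ works, so assume $\delta\le g/4$. Change the gains and rates of $\bb^\circ$ by at most $2\delta$, so that it is in general position and its rates are at least $\delta$ from the band endpoints. This changes $\bx$ by $\lesssim\delta$ in norm. Since $\|F(\bS)\|\le\gamma$, it suffices to treat the new competitor.

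If a candidate in one of the moves in the hypothesis changes the model output by $\bz$, then
\begin{equation}
\label{eq:nomove}
2\ip{\be}{\bz}\le\delta^5+\|\bz\|^2 .
\end{equation}
Call a band \emph{degenerate} if $\bb$ has in it a gain with $|c_i|<\delta$ or two rates less than $\delta$ apart. Call it \emph{regular} otherwise. A regular band has $n$ nodes, so we can take as $r_0$ a node that is not among $r_1,\dots,r_{n-1}$. Let $F$ be the product over the regular bands in Lemma~\ref{lem:nodes}. We bound the contribution of each principal part of $D=EF$ to $\ip{\be}{D(\bS)\bw}$.

\emph{Degenerate bands.} Such a band contributes
\[
\sum_jF(-\pi_j)c_j^\circ f(\pi_j)-\sum_iF(-\alpha_i)c_if(\alpha_i).
\]
These values of $F$ are positive, and they are $\lesssim1$ by Lemma~\ref{lem:mult}(ii) with $\ell=g$. Multiplying $c_i$ by $1-\sqrt\delta$ is a candidate for a refit, so \eqref{eq:nomove} gives $-c_if(\alpha_i)\lesssim\sqrt\delta$.

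Next, one submodel of the band can be freed, by deleting a small gain or by merging. This changes the output by some $\bz_0$ with $\|\bz_0\|\lesssim\delta$. Give the freed submodel rate $\pi_j$ and gain $\sqrt\delta\,c_j^\circ$. Then \eqref{eq:nomove} with $\bz=\bz_0+\sqrt\delta\,c_j^\circ\bp(\pi_j)$ gives $c_j^\circ f(\pi_j)\lesssim\sqrt\delta$. The band therefore contributes $\lesssim\sqrt\delta$.

\emph{Regular bands.} Here the poles of $D$ are at nodes $\alpha_i$, with principal parts $D^{(i)}$ of the form \eqref{eq:tangent}. The rates of both models and the points $r_j$ number at most $3K$ in all. Hence some circle around $-\alpha_i$, with radius in $[\delta/4,\delta/2]$, stays at least $\delta/(32K)$ from the negatives of all these points. It encloses no other pole of $D$. On this circle $|E|\lesssim\delta^{-1}$, and $|F|\lesssim\delta^{-2}$ by Lemma~\ref{lem:mult}(ii). Cauchy's formula gives
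\[
|\dot c_i|\lesssim\delta^{-2},\qquad|c_i\dot\alpha_i|\lesssim\delta^{-1}.
\]
Since $|c_i|\ge\delta$, we have $B:=\max(1,|\dot c_i|,|\dot\alpha_i|)\lesssim\delta^{-2}$.

Move submodel $i$ by $\tau(\dot c_i,\dot\alpha_i)$, where $\tau=\delta^{5/2}/B$. Each parameter changes by at most $\delta^{5/2}\le\delta$, so the gain remains admissible. The rate also remains admissible: either it lies in $[\pi_1,\pi_n]$, which is at least $\delta$ from the band endpoints, or it stays fixed or moves towards that interval. The output change $\bz$ satisfies
\[
\|\bz\|\lesssim\delta^{5/2},\qquad\|\bz-\tau D^{(i)}(\bS)\bw\|\lesssim\delta^5 .
\]
By \eqref{eq:nomove}, $\ip{\be}{D^{(i)}(\bS)\bw}\lesssim\delta^5/\tau\lesssim\sqrt\delta$. Summing over nodes and bands completes the proof.
\end{proof}

\begin{theorem}[All terminal points are near-optimal]
\label{thm:landscape}
Under Assumptions~\ref{as:bands} and~\ref{as:input}, for every $\by\in\mathbb R^N$, every terminal point $\bb$ satisfies
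\begin{equation}
V(\bb)\le\frac{(1+\kappa)^2}{4\kappa}\,\min_{\Omega}V .
\end{equation}
In particular, if $\by=\yh(\bb^*)$ for some $\bb^*\in\Omega$, then every terminal point is a global minimizer. For each $\kappa>1$, no smaller factor is valid for all local minimizers, even when $K=1$.
\end{theorem}
\begin{proof}
For every terminal point $\bb$ and every $\bb^\circ\in\Omega$,
\begin{equation}
\label{eq:key}
\ip{\be}{F(\bS)\bx}\le0\quad\text{for some }F\in\mathcal F .
\end{equation}
For type (T1) this is Lemma~\ref{lem:local}. For type (T2), apply Lemma~\ref{lem:approx} along the convergent sequence of outputs, with a common $R$ and $\delta^5=\eta/R^2$. For type (T3), apply it with $\delta$ below the smallest distance between rates. In both cases let $\delta\to0$ and use compactness.

Suppose more generally that $\ip{\be}{F(\bS)\bx}\le\xi$. Put $\bv=\by-\yh(\bb^\circ)$, so that $\be=\bx+\bv$, and put $\bz=F(\bS)^\top\be$. By \eqref{eq:disk},
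\begin{align*}
\|\bz\|^2+\|\be\|^2&\le2C\ip{\bz}{\be}\le2C\xi+2C\ip{\bz}{\bv}\\
&\le2C\xi+\|\bz\|^2+C^2\|\bv\|^2 .
\end{align*}
That is,
\begin{equation}
\label{eq:oracle}
V(\bb)\le C^2V(\bb^\circ)+2C\xi .
\end{equation}
Take $\xi=0$ and let $\bb^\circ$ be a global minimizer. Sharpness is proved in Example~\ref{ex:sharp}.
\end{proof}

The same inequality bounds the work needed to approach this cost.

\begin{theorem}[Number of sweeps]
\label{thm:poly}
Suppose Assumptions~\ref{as:bands} and~\ref{as:input} hold. Let $\by\in\mathbb R^N$, $\bb^0\in\Omega$ and $0<\epsilon\le1$, and assume that $R=\|\by\|+V(\bb^0)^{1/2}$ is positive. With $\eta=(\epsilon/\Lambda^{\nu+1})^{10}R^2$, Algorithm~\ref{alg} stops after at most $1+(\Lambda^{\nu+1}/\epsilon)^{10}$ sweeps, at a point with
\[
V(\bb)\le\frac{(1+\kappa)^2}{4\kappa}\,\min_\Omega V+\epsilon R^2 .
\]
For relaxation models with $\kappa\ge3$, the number of sweeps is thus polynomial in $K$, $\kappa$ and $1/\epsilon$, uniformly over the input, the output and $N$.
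\end{theorem}
\begin{proof}
Every sweep except the last lowers $V$ by more than $\eta$, and $V(\bb^0)\le R^2$. This gives the count. The number $R$ bounds $\|\yh\|$ at the output and at a global minimizer $\bb^\circ$. Lemma~\ref{lem:approx} with $\delta=(\epsilon/\Lambda^{\nu+1})^2$ gives \eqref{eq:oracle} with $\xi=\epsilon R^2/\Lambda$. Finally, $2C\le\Lambda$.
\end{proof}

The exponents have not been optimized. When gains of both signs are allowed, the count depends on the input through $\mu$.

\subsection{Finite-sample accuracy}
\label{sub:finite}
From now on, $\by=\yh(\bb^*)+\bv$ with $\bb^*\in\Omega$, and the input is deterministic. A random input that is independent of the noise is handled by conditioning. For a terminal point, \eqref{eq:disk} and \eqref{eq:key} with $\bb^\circ=\bb^*$ give
\begin{equation}
\label{eq:noise}
\|F(\bS)\bx\|^2+\|\bx\|^2\le-2C\ip{\bv}{F(\bS)\bx}.
\end{equation}
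The noise thus enters only through its correlation with low-order filtered inputs. The next result needs no persistence of excitation, pole separation or lower bound on the gains.

\begin{theorem}
\label{thm:finite}
Suppose that $\mathbb E\exp(\bv^\top\bz)\le\exp(\sigma^2\bz^\top\bz/2)$ for all $\bz\in\mathbb R^N$. There is an absolute constant $L_0$ such that, for every $\tau>0$, with probability at least $1-2e^{-\tau}$, all terminal points satisfy
\[
\|\yh(\bb)-\yh(\bb^*)\|^2\le L_0\kappa\sigma^2\,\frac{K\log(2+\log\kappa)+\tau}{N}.
\]
\end{theorem}
\begin{proof}
Put $n=3K$. For $\bm\rho\in[\gamma^{-1},\gamma]^n$, define the subspace
\[
\mathcal T_{\bm\rho}=\Big\{q(\bS)\textstyle\prod_{j=1}^n(\bS+\rho_j\bI)^{-1}\bw:\ \deg q<n\Big\},
\]
where $q$ is a real polynomial. Let $\mathcal U$ be the set of unit vectors in these subspaces, and let $\zeta=\sup_{\bz\in\mathcal U}\ip{\bv}{\bz}$. The vector $F(\bS)\bx$ lies in some $\mathcal T_{\bm\rho}$. The right side of \eqref{eq:noise} is therefore at most $\|F(\bS)\bx\|^2+C^2\zeta^2$, and so $\|\bx\|^2\le C^2\zeta^2\le\kappa\zeta^2$.

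We next bound the covering numbers $\mathcal N(\cdot)$ of $\mathcal U$. For $0<\epsilon\le1$, round each $\rho_j$ up to a point $\rho_j'$ of the grid $\{\gamma(1+\epsilon/n)^{-k}\}_{k\ge0}$. At most $1+2n\epsilon^{-1}\log\kappa$ grid points are used. Each matrix $(\bS+\rho_j\bI)(\bS+\rho_j'\bI)^{-1}$ is within $\epsilon/n$ of $\bI$. Their product is within $2\epsilon$ of $\bI$ and maps $\mathcal T_{\bm\rho}$ to $\mathcal T_{\bm\rho'}$. Every point of $\mathcal U$ is thus within $2\epsilon$ of the unit ball of some $\mathcal T_{\bm\rho'}$.

The order of the $\rho_j'$ is irrelevant, so there are at most $[e(1+2\epsilon^{-1}\log\kappa)]^n$ such subspaces. Each unit ball has an $\epsilon$-net of at most $(3/\epsilon)^n$ points. Hence
\[
\log\mathcal N(3\epsilon)=O\big(K\log[(2+\log\kappa)/\epsilon]\big).
\]
The process $\ip{\bv}{\bz}$ has sub-Gaussian increments with parameter $\sigma\|\bz-\bz'\|/\sqrt N$, and $\mathcal U$ is symmetric with diameter $2$. For such a process, Dudley's inequality \cite[Thm.~8.1.6]{vershynin} states that, with probability at least $1-2e^{-\tau}$,
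\[
\zeta\le\frac{L\sigma}{\sqrt N}\Big(\int_0^2\sqrt{\log\mathcal N(\epsilon)}\,\mathrm d\epsilon+\sqrt\tau\Big),
\]
where $L$ is absolute. Inserting the covering bound proves the claim.
\end{proof}

\subsection{Consistency and efficiency from every initial point}
We now fix $h$, $\Omega$ and $\bb^*$, and let $N$ grow. Input samples before $t_1$ are taken to be zero.

\begin{assumption}[Nondegeneracy]
\label{as:true}
The true gains are nonzero, and the true time constants are distinct and interior to their bands.
\end{assumption}

\begin{assumption}[Excitation and noise]
\label{as:pe}
For every $j\ge0$, the average $\frac1N\sum_{k=1}^Nu(t_k)u(t_{k-j})$ has a limit, and $\frac1N\sum_{k=1}^Nv(t_k)u(t_{k-j})\to0$. The input is persistently exciting of order $2K$, and $\|\bv\|$ is bounded in $N$.
\end{assumption}

The noise may be colored, and it may include the transient caused by a nonzero initial state. The conditions on $\bv$ hold almost surely for independent, identically distributed (i.i.d.) noise with zero mean and finite variance.

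\begin{theorem}
\label{thm:asymptotic}
Suppose Assumptions~\ref{as:bands}, \ref{as:input}, \ref{as:true} and~\ref{as:pe} hold, and identify parameter vectors that differ by a relabeling within bands. For all sufficiently large $N$ there is exactly one terminal point, the global minimizer $\hat\bb_N$ of $V$. From every initial point, the output of Algorithm~\ref{alg} then tends to $\hat\bb_N$ as $\eta\to0$. Moreover, $\hat\bb_N\to\bb^*$.

If the noise is i.i.d. with zero mean and variance $\sigma^2$, then $\sqrt N(\hat\bb_N-\bb^*)$ is asymptotically normal with zero mean and covariance $\sigma^2\mathbf P^{-1}$. Here $\mathbf P=\lim\mathbf J^\top\mathbf J/N$, and $\mathbf J$ is the Jacobian of $\yh$ at $\bb^*$. For Gaussian noise this covariance is the asymptotic Cram\'er--Rao bound.
\end{theorem}
\begin{proof}
Consider any family of causal filters whose impulse responses are dominated by one summable sequence. Truncating the responses and using Assumption~\ref{as:pe} shows that, uniformly over the family, inner products of filtered inputs converge, and their inner products with $\bv$ tend to zero. This applies to $\bp(\alpha)$, its first two derivatives, and $F(\bS)\bp(\alpha)$, for $\alpha\in[\gamma^{-1},\gamma]$ and $F\in\mathcal F$.

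The spectral measure of the input has at least $2K$ support points. Hence every nonzero, stable, strictly proper filter of order at most $2K$ has an output with positive limiting norm. Write $|c|_1=\sum_i|c_i|$. By compactness, there is $\mu_0>0$ such that $\|\yh(\bb)\|\ge\mu_0|c|_1$ on $\Omega$ for large $N$. Together with \eqref{eq:noise}, this gives, uniformly over terminal points,
\begin{equation}
\label{eq:asym}
\|\bx\|\ge\mu_0|c|_1-O(1),\qquad\|\bx\|^2\le o(1)(1+|c|_1).
\end{equation}
So their gains are bounded and $\|\bx\|\to0$. Any limit of terminal points as $N\to\infty$ has the true transfer function, and it equals $\bb^*$ by Assumption~\ref{as:true}.

Near $\bb^*$, the Hessian of $V$ converges uniformly to a continuous function whose value at $\bb^*$ is $2\mathbf P$. A nontrivial combination of the columns of $\mathbf J$ is the output of a nonzero strictly proper filter of order at most $2K$, so $\mathbf P$ is positive definite. For large $N$, the cost is therefore strictly convex on a fixed ball around $\bb^*$ in the interior of $\Omega$. All terminal points lie in this ball after relabeling, and they have zero gradient, so they coincide. The global minimizer is one of them.

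For a fixed initial point, the outputs of Algorithm~\ref{alg} lie in a compact sublevel set, and all their limits as $\eta\to0$ are terminal. They thus converge to $\hat\bb_N$.

Finally, expanding $\nabla V(\hat\bb_N)=\mathbf0$ around $\bb^*$ gives
\[
\sqrt N(\hat\bb_N-\bb^*)=(\mathbf P+o(1))^{-1}\mathbf J^\top\bv/\sqrt N .
\]
The rows of $\mathbf J$ do not depend on $N$ and $\mathbf J^\top\mathbf J/N$ converges, so the largest entry of $\mathbf J$ is $o(\sqrt N)$. The Lindeberg central limit theorem completes the proof.
\end{proof}

\begin{corollary}[MISO models]
\label{cor:miso}
Consider finitely many inputs, each driving its own additive model, with the outputs summed. Suppose each channel satisfies the assumptions of Theorem~\ref{thm:asymptotic}, and all sample cross-covariances between different inputs tend to zero. If refits and merges are made within channels, then the conclusions of Theorem~\ref{thm:asymptotic} hold.
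\end{corollary}
\begin{proof}
Let $\bx_l$ be the output error of channel $l$. Lemmas~\ref{lem:local} and~\ref{lem:approx} apply to this channel with the others frozen. So \eqref{eq:noise} holds for $\bx_l$, with $\bv+\sum_{l'\ne l}\bx_{l'}$ in place of $\bv$. Inner products of filtered signals from different inputs tend to zero uniformly. Thus $V$ has compact sublevel sets for large $N$, and \eqref{eq:asym} becomes
\begin{align*}
\textstyle\sum_l\|\bx_l\|&\ge\mu_0|c|_1-O(1),\\
\textstyle\sum_l\|\bx_l\|^2&\le o(1)(1+|c|_1)^2 .
\end{align*}
Again the gains are bounded and every $\|\bx_l\|\to0$. The matrix $\mathbf P$ is block diagonal and positive definite, and the rest of the proof is unchanged.
\end{proof}

\section{Examples}
\label{sec:examples}
The first example proves the sharpness claim of Theorem~\ref{thm:landscape}. The second shows that the theorem fails for local minimizers without the sign constraint, and for general blockwise minimizers without the merge.

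\begin{example}[Sharpness]
\label{ex:sharp}
Take a relaxation model with $K=1$, a unit pulse input at $t_1$, and $\alpha=1/\gamma$. Choose $c>0$ so that $\bx=\bp(\gamma)-c\bp(\alpha)$ is orthogonal to $\bp(\alpha)$. Let $\mathbf d$ be the component of $\bp'(\alpha)$ orthogonal to $\bp(\alpha)$, and let $\vartheta$ be the angle between $\bx$ and $\mathbf d$.

As $N\to\infty$, the kernel $\bp(\alpha_1)^\top\bp(\alpha_2)$ and its derivatives converge to those of $2/[\chi(\alpha_1+\alpha_2)]$. Omitting the factor $2/\chi$, the limits of $\bx^\top\bx$, $\mathbf d^\top\mathbf d$ and $\bx^\top\mathbf d$ are
\[
\frac{(\gamma-\alpha)^2}{2\gamma(\gamma+\alpha)^2},\qquad\frac1{8\alpha^3},\qquad\frac{\gamma-\alpha}{2\alpha(\gamma+\alpha)^2}.
\]
Hence $\cos\vartheta\to1/C$.

Let $\be_0$ be the component of $\bx$ orthogonal to $\mathbf d$, divided by $\sin^2\vartheta$. Then $\|\be_0-\bx\|^2=\|\be_0\|^2\cos^2\vartheta$. For $\tau>0$, set $\by=c\bp(\alpha)+\be_0-\tau\mathbf d$. At the point $(c,\alpha)$ the gain is optimal, the rate is at the left endpoint of its band, and $\partial V/\partial\alpha=2c\tau\|\mathbf d\|^2>0$. This point is therefore a strict local minimizer. The model $(1,\gamma)$ has residual $\be_0-\bx-\tau\mathbf d$. The ratio of the two costs tends to $C^2$ as $\tau\to0$ and then $N\to\infty$.\hfill$\triangle$
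\end{example}

\begin{example}[False fixed points]
\label{ex:false}
Let $K=2$ and $M=1$, and suppose $u(t_k)\neq0$ for some $k\le N-3$. Let $\by$ be the noise-free output of any system with two positive gains and interior rates $\pi_1<\pi_2$. Let $(\bar c,\bar\alpha)$ be a best first-order fit with $\bar\alpha\in I_1$. Then $\bar c>0$, and the residual $\be=\bx$ is nonzero by the argument preceding \eqref{eq:mu}.

If $\bar\alpha\notin[\pi_1,\pi_2]$, then Case 1 in the proof of Lemma~\ref{lem:local}, which varies only $(\bar c,\bar\alpha)$, gives $\ip{\bx}{F(\bS)\bx}\le0$. This contradicts \eqref{eq:disk}. So $\bar\alpha\in[\pi_1,\pi_2]$ and $f(\bar\alpha)=f'(\bar\alpha)=0$. Now take $F\in\mathcal F$ proportional to $(s+\pi_1)(s+\pi_2)/(s+\bar\alpha)^2$. The positive number $\ip{\bx}{F(\bS)\bx}$ is a positive multiple of $\bar c(\bar\alpha-\pi_1)(\pi_2-\bar\alpha)f''(\bar\alpha)$. Hence $f''(\bar\alpha)>0$.

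Consider the points with $\alpha_1=\alpha_2=\bar\alpha$ and $c_1+c_2=\bar c$. They all have positive cost. The map $\alpha\mapsto\mathbf n(\alpha)=\bp(\alpha)/\|\bp(\alpha)\|$ is injective with nonzero derivative. So there are $L_1,L_2>0$, independent of the system, such that on $I_1$
\begin{gather*}
0<\ip{\mathbf n(\alpha)}{\mathbf n(\bar\alpha)}\le1-L_1(\alpha-\bar\alpha)^2,\\
|\ip{\be}{\mathbf n(\alpha)}|\le L_2\|\be\|(\alpha-\bar\alpha)^2 .
\end{gather*}
A refit of submodel $i$ with free sign maximizes $|\ip{\be+c_i\bp(\bar\alpha)}{\mathbf n(\alpha)}|$ over $\alpha$. The point is therefore a blockwise minimizer whenever
\begin{equation}
\label{eq:stuck}
L_1|c_i|\,\|\bp(\bar\alpha)\|\ge L_2\|\be\|,\qquad i=1,2 .
\end{equation}

If $\pi_2$ is close enough to $\pi_1$, then $\|\be\|$ is small and \eqref{eq:stuck} holds with $c_1=c_2=\bar c/2$. Plain block coordinate descent then has a false fixed point even under the sign constraint.

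Without the sign constraint, \eqref{eq:stuck} holds for \emph{every} such system once $c_2$ is sufficiently negative. These false fixed points are also local minimizers, by a splitting calculation like that in \cite{fukumizu}. Near one of them, put $c=c_1+c_2$ and $\alpha=(c_1\alpha_1+c_2\alpha_2)/c$. Taylor expansion gives
\[
V=\|\by-c\bp(\alpha)\|^2-\frac{c_1c_2}{c}(\alpha_1-\alpha_2)^2\big(f''(\bar\alpha)+o(1)\big),
\]
which is at least $\|\be\|^2$ because $c_1c_2<0$.\hfill$\triangle$
\end{example}

\section{Conclusions}
\label{sec:conclusions}
For additive real-pole models with known bands and signs, the output error cost has no false local minima on noise-free data from the model set, for any order and any nontrivial input. On arbitrary data, its local minima are optimal up to a sharp factor that depends only on the range of time constants. Block coordinate descent with merging approaches the same guarantee from every initial point. Under standard excitation and nondegeneracy conditions it is consistent, and it is efficient in white Gaussian noise. The proofs use the ordering of poles on the real axis. They do not cover resonant second-order submodels, or refits computed only by local Gauss--Newton or instrumental variable iterations.

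\end{document}
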